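# LEAST ANGLE REGRESSION FOR COX'S PROPORTIONAL HAZARDS MODEL WITHOUT THE LASSO MODIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The least angle regression (LAR) of Efron et al. (2004) and its survival version, the CoxLAR of Wu (2012), add predictors and never remove them. High-dimensional error bounds have relied on a modification that turns them into LASSO paths, or on conditions under which this modification has no effect. We show that sparse eigenvalue conditions suffice for the unmodified algorithms. For least squares with sparse condition number $\kappa$, and for every response vector, the first $\lceil16\kappa s\rceil$ LAR predictors fit at least as well as the best subset of size $s$. The constant 16 is best possible. The underlying oracle inequality extends to the log partial likelihood, with or without a ridge term. In an $s$-sparse Cox model with bounded covariates and coefficients of bounded one-norm, CoxLAR attains squared error of order $s\log p/n$ after solving $O(s)$ ordinary differential equation systems. No irrepresentable, minimal signal, or "one at a time" condition is needed.

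**Key words and phrases:** Best subset selection; Cox's proportional hazards model; LARS; oracle inequality; ordinary differential equation; solution path algorithm.

## 1. Introduction

Survival studies often record far more covariates than there are risk factors. In the proportional hazards model (Cox (1972)), a subject with covariates $x\in\mathbb R^p$ has hazard

$$h(y|x)=h_0(y)\exp(x^T\beta^*), \tag{1.1}$$

with $h_0$ unknown. We wish to estimate $\beta^*$ from $n$ subjects when only $s$ of its components are nonzero and $p$ may greatly exceed $n$.

The LASSO (Tibshirani (1997)) and the elastic net (Zou and Hastie (2005)) are standard tools for this purpose. Zhang and Huang (2008) bounded the model size and error of the least squares LASSO under upper and lower bounds on sparse eigenvalues. Huang et al. (2013) and Kong and Nan (2014) obtained oracle inequalities for the LASSO in model (1.1).

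The least angle regression (LAR) of Efron et al. (2004) is defined by a rule of motion instead of a penalty. It keeps the partial derivatives of the loss equal in absolute value on an active set, and admits a predictor when its derivative catches up. Wu (2011, 2012) carried this rule over to generalized linear models and to (1.1), where each piece of the path solves an ordinary differential equation (ODE). These paths have at most $p$ pieces. Deleting a predictor whenever its coefficient reaches zero produces the LASSO or elastic net path. That modification makes penalized likelihood theory applicable, but the number of pieces can then be exponential in $p$ (Mairal and Yu (2012)).

Without the modification, a wrongly admitted predictor stays active and its coefficient may take the wrong sign. The estimate then fails to minimize the penalized loss, which is the starting point of LASSO theory. The difference can be serious: in Example 1 the LASSO is consistent and no point of the LAR path is.

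Here we prove that, under sparse eigenvalue conditions, the unmodified path competes with every $s$-sparse fit after $O(s)$ steps. The main inequality is deterministic and its least squares constant is sharp. For (1.1) it gives the minimax rate, and it supports the suggestion of Wu (2012) that a sparse problem needs only the beginning of the path.

Earlier work on the unmodified LAR concerns other regimes or questions. Donoho and Tsaig (2008) proved recovery in $s$ steps under mutual incoherence and studied a wider range by simulation. Su (2018) showed that LAR and the LASSO agree for an initial stretch under independent Gaussian designs. Azaïs and De Castro (2022) studied testing along the path, and Gregory and Nordman (2026) developed inference and a stopping rule for $p<n$. We know of no earlier oracle inequality for LAR or CoxLAR under sparse eigenvalue conditions alone.

The closest results are for other algorithms. Zhang (2011) proved that orthogonal matching pursuit recovers sparse vectors in $O(s)$ steps under restricted isometry. Axiotis and Sviridenko (2020) matched the best $s$-sparse loss up to an additive tolerance with $O(\kappa s)$ predictors, using a randomized algorithm with deletions. Their condition number needs an upper eigenvalue bound only for pairs. They conjectured that no polynomial time method improves the exponent of $\kappa$; see Lin, Mirrokni, and Woodruff (2026) on this barrier. LAR turns out to need no tolerance, tuning, or deletion, and one ordering of the predictors serves all $s$ at once.

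Section 2 states the results, and Section 3 gives the path properties behind them. Section 4 contains two examples and Section 5 a discussion. Proofs are in the appendix.

## 2. Oracle Inequalities for CoxLAR

Let $T_i$ and $U_i$ be the failure and censoring times of subject $i$. We observe $x_i$, $y_i=\min(T_i,U_i)$, and $\delta_i=I(T_i\le U_i)$. With risk sets $R_i=\{l:y_l\ge y_i\}$ and a ridge parameter $\gamma\ge0$, put

$$L(\beta)=\frac1n\sum_{i=1}^n\delta_i\Big\{\log\sum_{l\in R_i}\exp(x_l^T\beta)-x_i^T\beta\Big\}+\frac\gamma2\|\beta\|_2^2. \tag{2.1}$$

Write $b(\beta)$ for the gradient and $M(\beta)$ for the Hessian. If $K\ge\max_{i,l,j}|x_{ij}-x_{lj}|$, then

$$M(\beta+z)\preceq e^{K\|z\|_1}M(\beta)\quad\text{for all }\beta,z. \tag{2.2}$$

Indeed, apart from the ridge term, $v^TM(\beta)v$ is a nonnegative combination of variances $\min_a\sum_{l\in R_i}w_{il}(v^Tx_l-a)^2$, with normalized weights $w_{il}\propto\exp(x_l^T\beta)$. Adding $z$ to $\beta$ multiplies each weight by at most $e^{K\|z\|_1}$. Bounds of this kind were used by Bach (2010) and Huang et al. (2013).

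Theorems 1 and 3 hold for every smooth convex $L$ satisfying (2.2). This includes the logistic and Poisson losses, and the least squares loss $\|y-X\beta\|_2^2/(2n)$, for which $K=0$.

### 2.1. The path and the main inequality

Wu (2012) indexes the path by $-\lambda$, where $\lambda$ is the common absolute derivative of the active predictors. We use $t=1/\lambda$ and set

$$c(t)=-t\,b(\beta(t)).$$

The path starts at $t=0$ with $\beta=0$ and an empty active set. Predictor $j$ enters at the first time $t_j$ at which $|c_j|=1$, and it never leaves. While the active set $\mathcal A_t$ equals $\mathcal A$,

$$\beta_{\mathcal A}'(t)=t^{-2}M_{\mathcal A,\mathcal A}(\beta(t))^{-1}c_{\mathcal A}(t),\qquad\beta_{\mathcal A^c}(t)=0. \tag{2.3}$$

Thus $\|c(t)\|_\infty\le1$, and $c_j$ is constant after $t_j$. For (2.1) this is CoxLAR(-ridge), and for least squares it is LAR.

As in Algorithm 1 of Wu (2012), tied predictors are all admitted. We admit them in succession, by steps of length zero. An *initial segment* is the path up to a finite time $\tau$, possibly stopped within a tie.

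Throughout, $\beta^*$ has support $\mathcal S$ of size $s\ge1$. In Theorem 1 it is an arbitrary comparison vector and may depend on the data.

**Theorem 1.** *Consider an initial segment ending at $\tau=1/\lambda$ with active set $\mathcal A$, and let $\mathcal B=\mathcal A\cup\mathcal S$. Suppose the eigenvalues of $M_{\mathcal B,\mathcal B}(\beta(t))$ lie in $[\phi_-,\phi_+]\subset(0,\infty)$ for all $t\le\tau$. Let $\kappa=\phi_+/\phi_-$, $B\ge K\|\beta^*\|_1$, and $\Gamma=\exp\{36\kappa^3B(1+B)^2\}$. Then*

$$L(\beta(\tau))\le L(\beta^*)+\frac{8\Gamma s\lambda^2}{\phi_-}, \tag{2.4}$$

*and*

$$\inf_{\operatorname{supp}(z)\subseteq\mathcal A}L(z)\le L(\beta^*)\quad\text{whenever }|\mathcal A|\ge16\Gamma\kappa s. \tag{2.5}$$

For least squares we may take $B=0$, so that $\Gamma=1$. Neither numerical constant can be reduced.

**Theorem 2.** *For every $\epsilon>0$ there is a least squares problem $y=X\beta^*$, with linearly independent columns of equal norm, having the following property. Let $\phi_\pm$ be the extreme eigenvalues of $X^TX/n$. At some time $\tau=1/\lambda$, LAR has at least $(16-\epsilon)\kappa s$ active predictors, a member of $\mathcal S$ is still inactive, and*

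$$L(\beta(\tau))\ge L(\beta^*)+(8-\epsilon)s\lambda^2/\phi_-.$$

**Remark 1.** For a least squares LASSO solution $\hat\beta$, the optimality conditions and the corresponding eigenvalue bound give

$$L(\hat\beta)-L(\beta^*)\le\lambda\sqrt s\,\|\hat\beta-\beta^*\|_2-\frac{\phi_-}2\|\hat\beta-\beta^*\|_2^2\le\frac{s\lambda^2}{2\phi_-}.$$

Orthogonal designs attain this bound. In the worst case, omitting the LASSO modification therefore costs exactly a factor of 16 in (2.4).

### 2.2. Least squares and a stopping rule

Let $\hat\mu_k$ be the least squares fit on the first $k$ LAR predictors, or on all admitted predictors if fewer than $k$ ever enter. Put $\psi(k)=k\log(ep/k)$, with $\psi(0)=0$, and $k_s=\lceil16\kappa s\rceil$.

**Corollary 1.** *Suppose all principal submatrices of $X^TX/n$ of order $q\le p$ have eigenvalues in $[\phi_-,\phi_+]$. The following hold simultaneously for all $s$ with $k_s+s\le q$ and all $s$-sparse $\beta^*$.*

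*(a) For every $y$, $\|y-\hat\mu_{k_s}\|_2\le\|y-X\beta^*\|_2$. If $y=X\beta^*$, the coefficient vector of this fit is $\beta^*$.*

*(b) Let $y\sim N(\mu,\sigma^2I)$, and let $\hat k$ minimize $\|y-\hat\mu_k\|_2^2+32\sigma^2\psi(k)$ over $k\le q$. With probability at least $1-1/p$,*

$$\|\hat\mu_{\hat k}-\mu\|_2^2\le3\|X\beta^*-\mu\|_2^2+128\sigma^2\psi(k_s).$$

For bounded $\kappa$, a BIC-type search over one nested sequence thus attains the minimax order $\sigma^2s\log(ep/s)$ (Raskutti, Wainwright, and Yu (2011)), without knowledge of $s$.

### 2.3. Cox's model

The condition in Theorem 1 involves the Hessian along the path. Above the noise level, it suffices to control the Hessian at one point.

**Theorem 3.** *Let $K\|\beta^*\|_1\le B$ with $B>0$. Suppose all principal submatrices of $M(\beta^*)$ of order at most $q$ have eigenvalues in $[\phi_-,\phi_+]\subset(0,\infty)$. There is a constant $C$, depending only on $B$ and $\kappa=\phi_+/\phi_-$, with the following property. If $q\ge Cs$, $\lambda>0$, and $\lambda\ge C\|b(\beta^*)\|_\infty$, then the path exists up to $\tau=1/\lambda$, and*

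$$|\mathcal A_\tau|\le Cs,\qquad\|\beta(\tau)-\beta^*\|_2\le\frac{C\sqrt s\,\lambda}{\phi_-},\qquad\|\beta(\tau)-\beta^*\|_1\le\frac{Cs\lambda}{\phi_-}.$$

Now let $(x_i,T_i,U_i)$ be independent copies of $(x,T,U)$. Assume that $T$ follows (1.1), that $T$ and $U$ are independent given $x$, and that the following hold for some $c_0>0$.

- **(A1)** $Ex=0$, each covariate ranges over an interval of length $K$, and $K\|\beta^*\|_1\le B$.
- **(A2)** For every unit vector $v$, $E(v^Tx)^2\ge c_0$ and $E\exp\{c_0(v^Tx)^2\}\le2$.
- **(A3)** The study ends at a time $y_0$, with $U\le y_0$, $P(U=y_0|x)\ge c_0$, and $c_0\le\int_0^{y_0}h_0\le1/c_0$.

**Corollary 2.** *There is a constant $C=C(K,B,c_0)$ such that, if $p\ge2$, $n\ge Cs\log p$, and $\gamma\le(\log p/n)^{1/2}$, the following holds with probability at least $1-C/p$. For every $\lambda\ge C(\log p/n)^{1/2}$, CoxLAR(-ridge) reaches level $\lambda$ in at most $Cs$ steps, and*

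$$\|\beta(1/\lambda)-\beta^*\|_2^2\le Cs\lambda^2.$$

**Remark 2.** The resulting rate $s\log p/n$ is minimax when $s^2\le p$ and $s^2\log p\le n$, by the usual Fano argument (Raskutti, Wainwright, and Yu (2011)). Fix $h_0$ and the covariate and censoring laws. The Kullback-Leibler divergence per subject between $\beta$ and $\tilde\beta$ is at most its uncensored value $E(e^u-1-u)\le C\|\beta-\tilde\beta\|_2^2$, where $u=x^T(\tilde\beta-\beta)$. The standard packing by $s$-sparse sign vectors, scaled by a small multiple of $(\log p/n)^{1/2}$, satisfies (A1).

## 3. Properties of the CoxLAR Path

Along an initial segment, define

$$d(t)=\beta(t)-\beta^*,\qquad f(t)=L(\beta(t))-L(\beta^*),\qquad D(t)=b(\beta(t))^Td(t)-f(t).$$

Convexity gives $D\ge0$. When no argument is shown, $b$ and $M$ are evaluated at $\beta(t)$. The first lemma replaces the basic inequality of LASSO theory.

**Lemma 1.** *The function $f$ is nonincreasing, and*

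$$tD(t)+\int_0^tf(u)\,du=c(t)^T\beta^*\le\|\beta^*\|_1. \tag{3.1}$$

*Under the conditions of Theorem 1, $f(t)\ge0$ implies $\|\beta(t)\|_1\le\sqrt\kappa\,\|\beta^*\|_1$.*

The next lemma is the central step.

**Lemma 2.** *Let $N(t)=t^2f(t)$ and $w=-d-t\beta'$. Between entry times,*

$$N'=t\{2(c')^T\beta^*-w^TMw\}+t\{d^TMd-2D\}. \tag{3.2}$$

*Under the conditions of Theorem 1,*

$$N(t)\le\frac{8s}{\phi_-}+\int_0^tu\{d^TMd-2D\}\,du. \tag{3.3}$$

The first term in (3.2) can be charged to the members of $\mathcal S$ that have not yet entered. Each contributes at most $8/\phi_-$ over the entire path, whatever the size of its coefficient, because $c_j$ is confined to $[-1,1]$. The signs of the active coefficients play no role.

The second term vanishes for least squares. For other losses we use a standard consequence of (2.2), as in Bach (2010).

**Lemma 3.** *For any $\beta$ and $z$, with $\eta=K\|z\|_1$,*

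$$\frac{z^TM(\beta)z}{2+\eta}\le L(\beta+z)-L(\beta)-b(\beta)^Tz\le\frac{e^\eta}2z^TM(\beta)z.$$

To pass from Theorem 1 to Theorem 3, we must keep the path in a fixed one-norm ball while knowing only $M(\beta^*)$.

**Lemma 4.** *Assume the conditions on $\beta^*$ and $M(\beta^*)$ in Theorem 3, with $K=\phi_-=1$. Put*

$$\nu=\|b(\beta^*)\|_\infty,\quad B_1=B+1,\quad C_1=8\kappa e^{4B_1},\quad\eta_0=2B_1+C_1B_1^2.$$

*On any initial segment with $|\mathcal A\cup\mathcal S|\le q$ and $2\eta_0\nu\tau\le1$,*

$$\|d(t)\|_1\le\eta_0\qquad\text{and}\qquad|\mathcal A_t|\le C_1t^2D(t).$$

The second bound is a nonlinear form of the device that bounds the LASSO model size through the largest sparse eigenvalue (Zhang and Huang (2008)).

## 4. Examples

**Example 1.** The LASSO has a prediction bound that needs no eigenvalue condition. LAR does not share it. Let $e_0,\ldots,e_n$ be orthonormal, with $n$ even, and put $a=(1-1/n)^{1/2}$. Take the unit columns $e_0$ and $ae_0+n^{-1/2}e_j$, $1\le j\le n$. Let

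$$y=\mu+\sum_{j=1}^n\varepsilon_je_j,\qquad\mu=3\sqrt n\,e_0,$$

where half of the $\varepsilon_j$ equal $1$ and half equal $-1$. Use the loss $\|y-X\beta\|_2^2/2$.

The true predictor $e_0$ enters first, since $3\sqrt n(1-a)>n^{-1/2}$. From then on the residual has component $\lambda$ along $e_0$. The predictors with $\varepsilon_j=1$ enter at $t_1=\sqrt n(1-a)\le n^{-1/2}$, after which the residual has component $\lambda t_1$ along each corresponding $e_j$. Hence every point of the path satisfies

$$\|X\beta-\mu\|_2^2\ge\min(\lambda^2,9n)+\frac n2\Big(1-\frac\lambda{\sqrt n}\Big)_+^2\ge\frac n3.$$

For the LASSO with $\lambda=1$, comparing the penalized losses at $\hat\beta$ and $\beta^*$ gives $\|X\hat\beta-\mu\|_2^2\le4\lambda\|\beta^*\|_1=12\sqrt n$.

**Example 2.** The proof of Lemma 2 indicates how equality can be approached. For most $j\in\mathcal S$, $c_j$ should stay near $-\operatorname{sign}(\beta_j^*)$ and cross to the other boundary just before $t_j=4/(\phi_-|\beta_j^*|)$. In the proof of Theorem 2 we prescribe such a path, with geometrically decreasing coefficients, and construct a Gram matrix that produces it. A large group of false predictors, correlated with the residual, then enters before the last true predictor.

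## 5. Discussion

Under sparse eigenvalue conditions, LAR and CoxLAR attain the estimation rate of the LASSO using $O(s)$ path pieces. Each piece involves only $O(s)$ coefficients.

The least squares constants are sharp, whereas our constants for Cox's model are large and we make no such claim for them. Like Kong and Nan (2014), we assume a bound on $\|\beta^*\|_1$. Huang et al. (2013) do not need one for the LASSO. We use it because CoxLAR retains the choices it made far from $\beta^*$, and we do not know whether a bound on $\|\beta^*\|_2$ would suffice for random designs. Our results concern the exact path, so they do not cover the discretization error of an ODE solver. They also do not assert that an active set ever equals $\mathcal S$.

## Appendix

**Proof of Lemma 1.** On a piece with active set $\mathcal A$, let $Q=c_{\mathcal A}^TM_{\mathcal A,\mathcal A}^{-1}c_{\mathcal A}$, with $Q=0$ if $\mathcal A$ is empty. Since $c'_{\mathcal A}=0$ and $\beta_{\mathcal A^c}=0$, we have $(c')^T\beta=0$. By (2.3),

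$$f'=-t^{-3}Q,\qquad(c^T\beta)'=t^{-2}Q=-tf'. \tag{A.1}$$

These functions are continuous across the finitely many entry times. So $f$ is nonincreasing and $c^T\beta=\int_0^tf-tf$. Also $t(D+f)=-c^Td=c^T\beta^*-c^T\beta$, which gives (3.1).

Under the conditions of Theorem 1, $|\mathcal A_t|\le\phi_+Q$ and $\|\beta'\|_2^2\le t^{-4}Q/\phi_-$. Therefore

$$\|\beta'\|_1\le|\mathcal A_t|^{1/2}\|\beta'\|_2\le\sqrt\kappa\,(c^T\beta)'.$$

Integration gives $\|\beta\|_1\le\sqrt\kappa\,c^T\beta$. If $f(t)\ge0$, then $c^T\beta\le\int_0^tf\le\|\beta^*\|_1$. ∎

**Proof of Lemma 2.** We have $c'=-b-tM\beta'$ and $(c')^T\beta=0$. Thus

$$(c')^T\beta^*=-(c')^Td=D+f+t\,d^TM\beta'.$$

Expanding $w^TMw$ gives

$$2(c')^T\beta^*-w^TMw+d^TMd-2D=2f-t^2(\beta')^TM\beta'=2f-t^{-2}Q.$$

By (A.1), the right side is $N'/t$. This proves (3.2).

The vector $w$ is supported on $\mathcal A_t\cup\mathcal S$, and $w_j=\beta_j^*$ for $j\notin\mathcal A_t$. Since $c_j'=0$ on $\mathcal A_t$,

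$$2(c')^T\beta^*-w^TMw\le\sum_{j\in\mathcal S\setminus\mathcal A_t}\{2c_j'\beta_j^*-\phi_-(\beta_j^*)^2\}.$$

For $j\in\mathcal S$, let $\tau_j=t_j$ if $j$ has entered by time $t$, and $\tau_j=t$ otherwise. Integration by parts and $|c_j|\le1$ yield

$$\Big|\int_0^{\tau_j}uc_j'(u)\,du\Big|=\Big|\int_0^{\tau_j}\{c_j(\tau_j)-c_j(u)\}\,du\Big|\le2\tau_j.$$

The integral of the first term of (3.2) is therefore at most

$$\sum_{j\in\mathcal S}\Big\{4\tau_j|\beta_j^*|-\frac{\phi_-}2(\tau_j\beta_j^*)^2\Big\}\le\frac{8s}{\phi_-}.$$

Since $N(0)=0$, (3.3) follows. ∎

**Proof of Lemma 3.** The middle expression equals $\int_0^1(1-u)z^TM(\beta+uz)z\,du$. Apply (2.2) in both directions. For the lower bound use $\int_0^1(1-u)e^{-u\eta}du\ge1/(2+\eta)$, which follows from $e^{-\eta}\ge(2-\eta)/(2+\eta)$. ∎

**Proof of Lemma 4.** Let $\tilde D=f-b(\beta^*)^Td\ge0$. First consider a time at which $t\nu\|d\|_1\le1$. Since $\int_0^tf\ge tf$, (3.1) gives

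$$t(D+\tilde D)\le B_1. \tag{A.2}$$

Suppose $k=|\mathcal A_t|\ge1$, and let $\bar c$ equal $c$ on $\mathcal A_t$ and zero elsewhere. For $u>0$, put $z=\beta^*-u\bar c/k$. Convexity at $\beta(t)$ and Lemma 3 at $\beta^*$ give

$$-D+\frac ut\le L(z)-L(\beta^*)\le\nu u+\frac{\kappa u^2e^u}{2k}.$$

As $t\nu\le1/2$, we obtain $u/2\le tD+t\kappa u^2e^u/(2k)$. Small $u$ shows that $D>0$. Taking $u=4tD$ and using (A.2), we find

$$k\le C_1t^2D\le C_1B_1t.$$

This also holds when $k=0$.

Write $\eta=\|d\|_1$. Lemma 3 and (A.2) give $\|d\|_2^2\le(2+\eta)B_1/t$. Since $d_j=-\beta_j^*$ off $\mathcal A_t$,

$$\eta\le B+\sqrt k\,\|d\|_2\le B+B_1\sqrt{C_1(2+\eta)}\le B_1+\frac\eta2+\frac{C_1B_1^2}2.$$

Hence $\eta\le\eta_0$, and so $t\nu\|d\|_1\le1/2$. The continuous function $t\nu\|d(t)\|_1$ starts at zero and takes no value in $(1/2,1]$. It therefore never exceeds $1/2$, and both conclusions hold throughout. ∎

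**Proof of Theorem 1.** Both claims are immediate if $f(\tau)\le0$. Otherwise $f>0$ on $[0,\tau]$. Put $R=(1+\sqrt\kappa)\|\beta^*\|_1$ and $\eta=(1+\sqrt\kappa)B$. Lemma 1 and $D\le b^Td$ give

$$\|d\|_1\le R,\qquad KR\le\eta,\qquad K\int_0^\tau f\le B,\qquad tD\le\|d\|_1. \tag{A.3}$$

Lemma 3 at $\beta(t)$ gives $d^TMd\le(2+K\|d\|_1)D$. Thus (3.3) implies

$$N(t)\le\frac{8s}{\phi_-}+K\int_0^t\|d(u)\|_1^2\,du. \tag{A.4}$$

Let $\tau_1$ maximize $N$ on $[0,\tau]$. We claim that

$$|\mathcal A_t|\le2\phi_+N(t)\quad\text{for }0<t<\tau_1. \tag{A.5}$$

Suppose instead that $m:=|\mathcal A_u|/(2\phi_+)>N(u)$ for some $u<\tau_1$. Active sets only grow, so $Q\ge2m$ after $u$. By (A.1), $\{N(t)-m\}/t^2$ is then nonincreasing. It is negative at $u$, and hence

$$N(\tau_1)-m\le(\tau_1/u)^2\{N(u)-m\}<N(u)-m.$$

This contradicts the choice of $\tau_1$.

For $t<\tau_1$, (A.3) and (A.5) now give

$$\|d\|_1^2\le\frac{s+|\mathcal A_t|}{\phi_-}\,d^TMd\le\frac{(s+2\phi_+N)(2+\eta)}{\phi_-t}\|d\|_1.$$

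With $R_1=(2+\eta)s/\phi_-$, it follows that

$$\|d\|_1\le\min(R,R_1/t)+2\kappa(2+\eta)tf.$$

Insert this in (A.4), using $\int_0^\infty\min(R,R_1/t)^2dt=2RR_1$ and $(tf)^2=Nf$. For $t\le\tau_1$,

$$N(t)\le\frac{8s}{\phi_-}\Big(1+\eta+\frac{\eta^2}2\Big)+8K\kappa^2(2+\eta)^2\int_0^tNf.$$

Gronwall's inequality, (A.3), and $\eta\le2\sqrt\kappa B$ yield

$$N(\tau)\le N(\tau_1)\le\frac{8s}{\phi_-}\exp\{34\kappa^3B(1+B)^2\}\le\frac{8e^{-2B}\Gamma s}{\phi_-}. \tag{A.6}$$

This proves (2.4).

For (2.5), evaluate everything at $\tau$ and let $k=|\mathcal A|$. Let $\bar c$ equal $c$ on $\mathcal A$ and zero elsewhere, and put $z=\beta+2\tau f\bar c/k$. Then $z$ is supported on $\mathcal A$, and $K\|z-\beta\|_1=2K\tau f\le2B$. By Lemma 3,

$$L(z)-L(\beta^*)\le f-2f+\frac{2e^{2B}\phi_+\tau^2f^2}k=f\Big\{\frac{2e^{2B}\phi_+N}k-1\Big\}.$$

By (A.6), this is nonpositive when $k\ge16\Gamma\kappa s$. ∎

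**Proof of Theorem 2.** It suffices to construct a positive definite $G=X^TX/n$, with $L(\beta)=(\beta-\beta^*)^TG(\beta-\beta^*)/2$. We use the following criterion. A continuous curve is the LAR path up to $\tau$ if each $j$ has a time $t_j$ such that $\beta_j=0$ and $|c_j|<1$ before $t_j$, while $c_j=1$ from $t_j$ on. This follows by induction over the entry times, since the active set and its signs determine $\beta(t)$.

*Step 1: the true coefficients.* Fix $\vartheta\in(0,4)$. Choose $\rho>1$, and then $\alpha\in(0,1)$, so close to 1 that

$$\frac{\vartheta\rho}{\rho+1}<2\alpha',\qquad\text{where }\alpha'=\alpha\Big(1-\frac{1-\alpha}{\rho-1}\Big). \tag{A.7}$$

Let $r_0=\lceil128/(\rho-1)\rceil$ and $\mathcal S=\{1-r_0,\ldots,r\}$, with $r$ large. Set

$$(t_j,a_j)=(1,1/2)\ \text{ for }j\le0,\qquad(t_j,a_j)=(\rho^j,\vartheta\rho^{-j})\ \text{ for }j\ge1.$$

Define $\theta(t)\in\mathbb R^s$ by $\theta_j(t)=a_j\min(t,t_j)$. Put $\tau=\rho^{r-1}$ and $\xi=\theta(\tau)$. Then $\|\xi\|_2^2/s\to\vartheta^2$ as $r\to\infty$.

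Let $Z$ be the $r\times r$ matrix with ones just above the diagonal and zeros elsewhere. Let $W_0$ be block diagonal, with block $\omega I$ on $j\le0$ and block

$$\alpha(I-Z)(I-\alpha Z)^{-1}=\alpha I-(1-\alpha)\sum_{i\ge1}\alpha^iZ^i$$

on $j\ge1$. Set $\beta^*_{\mathcal S}=W_0a$. For $j\ge1$, we have $\alpha'a_j\le\beta_j^*\le a_j$. Choose $\omega$ so that

$$\sum_{j\in\mathcal S}\beta_j^*=\sum_{j\in\mathcal S}a_j^2t_j. \tag{A.8}$$

The parts of these sums over $j\ge1$ differ by at most $16/(\rho-1)$, so $\omega\in[1/4,3/4]$.

The second block is Toeplitz with symbol $\alpha(1-z)/(1-\alpha z)$. Its norm is at most the maximum modulus of this symbol on the unit circle, which is $2\alpha/(1+\alpha)<1$. It maps the vector of ones to $(\alpha^{r-j+1})_{j=1}^r$. Also $\xi_j=\vartheta$ for $1\le j<r$. Consequently there are $\epsilon_0>0$ and $C_0$, independent of $r$, such that

$$\|W_0\|\le1-2\epsilon_0,\qquad\|W_0\xi\|_2\le C_0. \tag{A.9}$$

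*Step 2: their derivatives.* For $0\le k<r$, let

$$F_k=\sum_{l>k}a_l^2(t_l-\rho^k)=\vartheta\sum_{l>k}a_l(1-\rho^{k-l}).$$

The increasing sequence $1-\rho^{-i}$, $i\ge1$, has weighted mean $\rho/(\rho+1)$ under weights proportional to $\rho^{-i}$. Truncation lowers this mean. By (A.7), $0<F_k<2\sum_{l>k}\beta_l^*$.

For $j\in\mathcal S$, prescribe a continuous piecewise linear function $c_j$ with knots $0,1,\rho,\ldots,\rho^r$ by

$$c_j(0)=0,\qquad c_j(\rho^k)=1-\frac{F_k}{\sum_{l>k}\beta_l^*}\ \text{ if }\rho^k<t_j,\qquad c_j(t)=1\ \text{ if }t\ge t_j.$$

Then $|c_j|<1$ before $t_j$. By (A.8), $(\beta_{\mathcal S}^*)^Tc_{\mathcal S}(t)=a^T\theta(t)$ at every knot, and hence for all $t$.

Each $c_j$ is a linear combination of the functions $\theta_l$ with $t_l\le t_j$. So we can write $c_{\mathcal S}=V_0\theta$, where $(V_0)_{jl}=0$ if $t_l>t_j$ and the columns with $l\le0$ are equal. The row vector $a^T-(\beta_{\mathcal S}^*)^TV_0$ annihilates every $\theta(t)$ and has equal entries for $l\le0$. It is therefore zero.

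Put $E=I-W_0^TV_0$. Since $(W_0)_{jk}=0$ when $t_k<t_j$, we have

$$a^TE=0,\qquad E_{kl}=0\ \text{ if }t_k<t_l. \tag{A.10}$$

*Step 3: the false predictors.* Extend $W_0$ and $V_0$ to matrices $W$ and $V$ by adding one row for each of the following predictors, all with $\beta_j^*=0$. Here $e_l$ is the $l$th unit vector of $\mathbb R^s$.

- For each $l\in\mathcal S$, add $J$ predictors with entry time $t_l$. Their row in $V$ is $e_l^T/(a_lt_l)$, and their row in $W$ is $a_lt_l(Ee_l)^T/J$.
- Add $m$ predictors with entry time $\tau$. Their row in $V$ is $\xi^T/\|\xi\|_2^2$, and their row in $W$ is zero.

Then $W^TV=W_0^TV_0+E=I$. The added rows of $W$ have total squared norm $O(1/J)$. By (A.9), we can choose $J$, depending on $r$, so that $\|W\|\le1-\epsilon_0$ and $\|W\xi\|_2\le C_0+1$.

Let $H=I-W^TW$, and use the block form of the symmetric secant update from quasi-Newton methods:

$$G=I+(V-W)H^{-1}(V-W)^T.$$

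We have $G\succeq I$. Since $(V-W)^TW=H$, we also have $GW=V$.

Consider $\beta(t)=\beta^*-W\theta(t)/t$ for $t\le\tau$. Its vector $c(t)$ is $V\theta(t)$. On $\mathcal S$ this agrees with Step 2. For the two kinds of false predictor it equals $\min(t,t_l)/t_l$ and $\xi^T\theta(t)/\|\xi\|_2^2$, respectively. Each increases from zero and first reaches 1 at the stated entry time.

Before the entry time of any predictor $j$, we have $(W\theta(t))_j=t\beta_j^*$. For $j\in\mathcal S$ this follows from the triangular form of $W_0$. For the first kind of false predictor it follows from (A.10), and for the second it is trivial. Thus $\beta(t)$ is the LAR path. At time $\tau$, at least $m$ predictors are active, the true predictor $r$ is inactive, and

$$L(\beta(\tau))=\frac{\xi^TW^TGW\xi}{2\tau^2}=\frac{\lambda^2\|\xi\|_2^2}2. \tag{A.11}$$

*Step 4: the eigenvalues.* We have $\phi_-\ge1$. With $r$ and $J$ fixed and $m\to\infty$,

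$$\phi_+\le1+\operatorname{tr}(G-I)=O(1)+m\,\frac{\xi^TH^{-1}\xi}{\|\xi\|_2^4}.$$

Moreover,

$$\xi^TH^{-1}\xi=\|\xi\|_2^2+(W\xi)^T(I-WW^T)^{-1}W\xi\le\|\xi\|_2^2+(C_0+1)^2/\epsilon_0.$$

Take $\vartheta$ close to 4, then $r$ large, and then $m$ large. This gives $m\ge(16-\epsilon)\kappa s$, and (A.11) gives the required excess loss.

To equalize the column norms, let $\Delta=\operatorname{diag}(\max_lG_{ll}-G_{jj})$, which is bounded as $m\to\infty$. Replace $G$ and $\beta^*$ by

$$\begin{pmatrix}G+\Delta&-\Delta\\-\Delta&G+\Delta\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\beta^*\\\beta^*\end{pmatrix}.$$

The new path consists of two copies of the old one, so $s$, the number of active predictors, and the loss all double. The bound $\phi_-\ge1$ persists, and $\phi_+$ increases by at most $2\|\Delta\|=O(1)$. The conclusions are unchanged. ∎

**Proof of Theorem 3.** If $K=0$, replace it by $B/\|\beta^*\|_1$, which preserves (2.2). Replacing $L(\beta)$ by $(K^2/\phi_-)L(\beta/K)$ multiplies the path by $K$ and $\lambda$ by $K/\phi_-$. We may thus assume $K=\phi_-=1$. Below, $C_2,C_3,C_4$ depend only on $B$ and $\kappa$.

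Take $C\ge2\eta_0$, and consider an initial segment with $t\le1/\lambda$ and $|\mathcal A\cup\mathcal S|\le q$. By Lemma 4 and (2.2), the Hessian blocks along it have eigenvalues in $[e^{-\eta_0},\kappa e^{\eta_0}]$. Theorem 1 gives $t^2f\le C_2s$.

Write $u=t\|d\|_2$. Lemmas 3 and 4 give $|\mathcal A_t|\le C_1t^2D\le C_3u^2$. Lemma 3 at $\beta^*$ then yields

$$\frac{u^2}{2+\eta_0}\le t^2(f+\nu\|d\|_1)\le C_2s+t\nu(\sqrt s+\sqrt{C_3}\,u)u.$$

Here $t\nu\le1/C\le1$. If $C\ge2(2+\eta_0)\sqrt{C_3}$, the term in $u^2$ can be absorbed on the left, giving $u^2\le C_4s$. Therefore

$$|\mathcal A_t|\le C_3C_4s,\qquad\|d\|_2^2\le C_4s/t^2. \tag{A.12}$$

Take also $C\ge C_3C_4+2$. Then (A.12) implies $|\mathcal A_t\cup\mathcal S|\le q-1$, so admitting one more predictor preserves the restriction $|\mathcal A\cup\mathcal S|\le q$. On each piece, $M_{\mathcal A,\mathcal A}$ is positive definite everywhere by (2.2), and the solution stays bounded by Lemma 4. It therefore continues to the next entry time or to $1/\lambda$.

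By induction, the path reaches $1/\lambda$ and satisfies (A.12) there. The one-norm bound follows from $\|d\|_1\le(s+|\mathcal A_t|)^{1/2}\|d\|_2$, after enlarging $C$. ∎

**Proof of Corollary 1.** The inequality in (a) is (2.5). If fewer than $k_s$ predictors ever enter, let $\lambda\to0$ in (2.4) instead. When $y=X\beta^*$, the fit has zero residual, and the columns in $\mathcal A\cup\mathcal S$ are linearly independent. Its coefficient vector is thus $\beta^*$.

Part (b) follows by the model selection argument of Birgé and Massart (2001). We use the bound $P(\chi_m^2>2m+3u)\le e^{-u}$ (Laurent and Massart (2000)). There are at most $e^{\psi(m)}$ sets of $m$ columns. Take $u=2\psi(m)$, and note that $\sum_{m=1}^pe^{-\psi(m)}\le\sum_me^{-m}m/p\le1/p$. With probability at least $1-1/p$, the projection of $y-\mu$ on the span of any $m$ columns then has squared norm at most $8\sigma^2\psi(m)$, for every $m$.

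Let $v=\|\hat\mu_{\hat k}-\mu\|_2$ and $v_0=\|X\beta^*-\mu\|_2$. Put $\zeta^2=8\sigma^2\{\psi(\hat k)+\psi(s)\}$. The function $\psi$ is increasing and subadditive on $[0,p]$. On the above event, part (a) and the definition of $\hat k$ give

$$v^2\le v_0^2+2\zeta(v+v_0)+32\sigma^2\{\psi(k_s)-\psi(\hat k)\}.$$

Since $2\zeta(v+v_0)\le(v^2+v_0^2)/2+4\zeta^2$, we obtain $v^2\le3v_0^2+64\sigma^2\{\psi(k_s)+\psi(s)\}$. ∎

**Proof of Corollary 2.** By Lemma 3.3 of Huang et al. (2013), when each covariate has range at most $K$, the gradient of (2.1) with $\gamma=0$ satisfies

$$P\{\|b(\beta^*)\|_\infty>Ku\}\le2pe^{-nu^2/2}.$$

Including the ridge term, we get $\|b(\beta^*)\|_\infty\le(2K+B/K)(\log p/n)^{1/2}$ with probability at least $1-2/p$.

It remains to bound the sparse eigenvalues. Let $I_i=I(y_i=y_0)$. By (A1), $|x^T\beta^*|\le B$. With (A3), this gives a constant $\pi_0=\pi_0(B,c_0)>0$ such that $P(I_i=1|x_i)\ge\pi_0$ and $P(\delta_i=1)\ge\pi_0$. By Hoeffding's inequality, $\sum I_i$ and $\sum\delta_i$ are both at least $n\pi_0/2$, except with probability $2e^{-n\pi_0^2/2}$.

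Every risk set contains $\{l:I_l=1\}$. On this event, for every unit vector $v$,

$$\frac{\pi_0}2\min_a\frac1n\sum_lI_l(v^Tx_l-a)^2\le v^TM(0)v-\gamma\le\frac2{\pi_0n}\sum_l(v^Tx_l)^2. \tag{A.13}$$

By (A2), the vectors $x_l$ and $I_l(1,x_l^T)^T$ are sub-Gaussian. The second moment matrix of the latter is at least $\pi_0\min(1,c_0)I$.

For independent, identically distributed sub-Gaussian vectors in $\mathbb R^m$ and $m+u\le n$, the sample second moment matrix is within $C'\{(m+u)/n\}^{1/2}$ of its mean in operator norm, with probability at least $1-2e^{-u}$. The constant $C'$ depends only on the sub-Gaussian norm (Vershynin (2012), Theorem 5.39 and Remark 5.40). Apply this to both vectors on every support of size $\min(q,p)$, with $u=(q+1)\log p$.

If $n\ge C''q\log p$ for a suitable $C''$, then $\gamma\le1$, and (A.13) bounds the sparse eigenvalues of $M(0)$ above and below, except with probability $O(1/p)$. The bounds are positive and depend only on $B$ and $c_0$. By (2.2), they hold for $M(\beta^*)$ up to factors $e^{\pm B}$. Since they do not depend on $q$, we may take $q$ to be the multiple of $s$ required by Theorem 3. ∎
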